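\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Convergence Proof for Accelerated Stochastic\\ Gradient-free and Projection-free Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Huang, Tao and Chen (2020) for the zeroth-order Frank-Wolfe methods Acc-SZOFW and Acc-SZOFW*. These theorems yield the query complexities $O(d\sqrt n\epsilon^{-2})$ for nonconvex finite sums, after one initial pass, and $O(d\epsilon^{-3})$ for nonconvex stochastic problems. The methods couple three sequences $x_t,y_t,z_t$. We observe that $\max\{f(x_t),f(z_t)\}$ satisfies the one-step inequality of the ordinary Frank-Wolfe method, up to constants. This eliminates the cross-term recursion and the double sums of the original analysis. Together with one error recursion, it proves all five original theorems for the same algorithms and parameters. The constants are explicit, and the momentum weights may be arbitrary.
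\end{abstract}

\section{Introduction}
This paper concerns the constrained problem
\begin{equation}\label{eq:problem}
\min_{x\in\X} f(x)=
\begin{cases}
\E_\xi[f_\xi(x)] & \text{(stochastic)},\\[2pt]
\frac1n\sum_{i=1}^n f_i(x) & \text{(finite-sum)},
\end{cases}
\end{equation}
in which $\X\subset\mathbb R^d$ is a compact convex set and the losses are smooth but need not be convex. We view a finite sum as an expectation with $\xi$ uniform on $\{1,\dots,n\}$. An algorithm may evaluate the losses and minimize linear functions over $\X$. It has no access to gradients or projections, and its cost is the number of function values it requests.

\citet{huang} introduced two methods for this model, Acc-SZOFW and Acc-SZOFW*, with the guarantees in Table~\ref{tab:results}. Their proof follows $f(z_t)$ along the sequence at which gradients are estimated. Momentum then produces a term $\langle\nabla f(z_t),x_t-z_t\rangle$ of unknown sign. They bound it by a further recursion, which brings all earlier gradient errors into each step and leads to a double sum with harmonic weights. The gradient errors are treated in four separate lemmas, resting on two approximation lemmas of \citet{ji}.

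We follow the larger of $f(x_t)$ and $f(z_t)$ instead. Every new iterate is a convex combination of $x_t$, $z_t$ and the Frank-Wolfe vertex. The maximum controls the first two points, and the vertex supplies the decrease. No cross term has to be carried from one iteration to the next.

\begin{table}[t]
\centering\small
\caption{The results of \citet{huang} and where they are proved here. For $\dagger$, see Remark~\ref{rem:cost} on the initial pass.}
\label{tab:results}
\medskip
\begin{tabular}{c|c|c|c|c|c}
\hline
Problem & Algorithm & Estimator & Query complexity & Original & Here\\ \hline
Finite-sum & Acc-ZO-FW & CooGE & $O(dn\epsilon^{-2})$ & Thm.~1 & Thm.~\ref{th:spider}\\
 & Acc-SZOFW & CooGE & $O(d\sqrt n\epsilon^{-2})^\dagger$ & Thm.~2 & Thm.~\ref{th:spider}\\ \hline
Stochastic & Acc-SZOFW & CooGE & $O(d\epsilon^{-3})$ & Thm.~2 & Thm.~\ref{th:spider}\\
 & Acc-SZOFW & UniGE & $O(d\epsilon^{-3})$ & Thm.~3 & Thm.~\ref{th:spider}\\
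 & Acc-SZOFW* & CooGE & $O(d\epsilon^{-3})$ & Thm.~4 & Thm.~\ref{th:storm}\\
 & Acc-SZOFW* & UniGE & $O(d^{3/2}\epsilon^{-3})$ & Thm.~5 & Thm.~\ref{th:storm}\\ \hline
\end{tabular}
\end{table}

\subsection*{Contributions}
\begin{itemize}
\item[1)] We prove a one-step descent inequality for $\max\{f(x_t),f(z_t)\}$, valid for all gradient estimates and all momentum weights. This is the new ingredient.
\item[2)] We derive every row of Table~\ref{tab:results} from this inequality and one error recursion of a standard kind, which we also prove. Only Taylor's bound and elementary variance calculations are used. No theory of randomized smoothing is needed.
\end{itemize}
The algorithms and the rates are those of \citet{huang}. Our contribution is the proof.

\section{Related Works}
\subsection{Zeroth-Order Methods}
Stochastic zeroth-order Frank-Wolfe methods were studied by \citet{bala} and \citet{sahu}. At the same time as \citet{huang}, \citet{gao} obtained the finite-sum complexity $O(d\sqrt n\epsilon^{-2})$ for another method. Later, \citet{ye} reduced the number of queries per iteration. They write a Gaussian finite-difference estimator as a random matrix times the gradient, plus a Taylor remainder. We use this familiar decomposition for coordinate and spherical directions.

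\subsection{Variance-Reduced and Momentum Methods}
The gradient recursions below are SARAH/SPIDER \citep{nguyen,fang} and STORM \citep{cutkosky}. They were brought to Frank-Wolfe methods by \citet{yurtsever} and \citet{zhang}, among others. In particular, the $O(t^{-2/3})$ error bound for STORM in this setting goes back to \citet{zhang}. Our induction for it uses a bound on the increments of the reciprocal STORM weights, as in \citet{levy}. It is also known that SPIDER and STORM fit one error recursion; see \citet{luo}.

General analyses of stochastic Frank-Wolfe methods are given by \citet{nazykov} and \citet{nandhan}. They concern a single sequence of iterates. The three-sequence scheme was adapted by \citet{huang} from \citet{wang}, and we know of no analysis of it other than the original one.

Using a maximum as a potential is classical in consensus problems \citep{moreau} and in nonmonotone line search \citep{grippo}. We combine this idea with the usual nonconvex Frank-Wolfe estimate \citep{lacoste,reddi}.

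\section{Preliminaries}
\subsection{Zeroth-Order Gradient Estimators}
Let $e_1,\dots,e_d$ be the standard basis, and let $u$ be uniform on the Euclidean unit sphere and independent of $\xi$. The coordinate estimator (CooGE) and the uniform estimator (UniGE) are
\[
\hat\nabla_{coo}f_\xi(x)=\sum_{j=1}^d\frac{f_\xi(x+\mu e_j)-f_\xi(x-\mu e_j)}{2\mu}\,e_j,
\qquad
\hat\nabla_{uni}f_\xi(x)=d\,\frac{f_\xi(x+\beta u)-f_\xi(x)}{\beta}\,u.
\]
They cost $2d$ and $2$ queries, respectively. We write $g_\omega(x)$ for whichever is in use, with $\omega=\xi$ or $\omega=(\xi,u)$. Its mean is $\bar g(x)=\E g_\omega(x)$, and its average over a batch $\B$ is $g_{\B}(x)$.

\subsection{Frank-Wolfe Gap and Assumptions}
Stationarity of $x\in\X$ is measured by the gap
\[
\G(x)=\max_{w\in\X}\langle\nabla f(x),x-w\rangle\ge0.
\]
A random point $x$ is $\epsilon$-stationary if $\E\G(x)\le\epsilon$. As usual, $\E\nabla f_\xi=\nabla f$.

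\begin{assumption}\label{as:smooth}
Each $\nabla f_\xi$ is $L$-Lipschitz on a convex set containing $\X$ and all possible query points.
\end{assumption}
\begin{assumption}\label{as:var}
For $x\in\X$ we have $\E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma_1^2$ if CooGE is used, and $\E\|\hat\nabla_{uni}f_\xi(x)-\nabla f_\beta(x)\|^2\le\sigma_2^2$ if UniGE is used. Here $f_\beta(x)$ is the average of $f$ over the ball of radius $\beta$ about $x$.
\end{assumption}
\begin{assumption}\label{as:diam}
The diameter of $\X$ is at most $D$.
\end{assumption}
\begin{assumption}\label{as:gap}
The starting point satisfies $f(z_0)-\min_\X f\le\Delta$.
\end{assumption}

These are the assumptions used by \citet{huang}. They state Assumption~\ref{as:smooth} on $\X$ but, like us, apply it at the query points as well. They impose Assumption~\ref{as:gap} at every point of $\X$. Assumption~\ref{as:smooth} gives Taylor's bound for $h=f_\xi$ and for $h=f$:
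\begin{equation}\label{eq:taylor}
|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac L2\|y-x\|^2 .
\end{equation}

\section{Accelerated Stochastic Zeroth-Order Frank-Wolfe Algorithms}
Both methods of \citet{huang} are instances of Algorithm~\ref{alg}. We always have $\rho_0=1$, so terms with index $-1$ are absent. The samples in a batch are independent, except that in the finite-sum setting they may also be drawn uniformly without replacement.

\begin{algorithm}[h]
\caption{Common form of Acc-SZOFW and Acc-SZOFW*}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $x_0=y_0=z_0\in\X$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a fresh batch $\B_t$ of size $m_t$.
\STATE $v_t=g_{\B_t}(z_t)+(1-\rho_t)\big(v_{t-1}-g_{\B_t}(z_{t-1})\big)$
\STATE $w_t\in\arg\min_{w\in\X}\langle v_t,w\rangle$
\STATE $x_{t+1}=x_t+\gamma_t(w_t-x_t)$ \quad and \quad $y_{t+1}=z_t+\eta(w_t-z_t)$
\STATE $z_{t+1}=(1-\alpha_{t+1})y_{t+1}+\alpha_{t+1}x_{t+1}$
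\ENDFOR
\STATE Return $z_\zeta$, with $\zeta$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

The five original theorems all use
\begin{equation}\label{eq:param}
\gamma_t=(1+\theta_t)\eta,\qquad \theta_t=\frac1{(t+1)(t+2)},\qquad \mu=\frac\eta{\sqrt d},\qquad \beta=\frac\eta d ,
\end{equation}
and so do we. They also take $\alpha_t=1/(t+1)$, whereas we allow any fixed sequence in $[0,1]$. We assume $T\ge3$. For both choices of $\eta$ below this gives $\gamma_t<1$, so all iterates lie in $\X$.

\subsection{Acc-SZOFW Algorithm}
Here $\eta=T^{-1/2}$, and the estimate is reset every $q$ steps:
\[
(\rho_t,m_t)=(1,b_1)\ \text{ if $q$ divides $t$},\qquad (\rho_t,m_t)=(0,b_2)\ \text{ otherwise}.
\]
The finite-sum version uses CooGE, and each reset is a full pass over the $b_1=n$ losses. Its special case $q=1$ is the deterministic method Acc-ZO-FW.

\subsection{Acc-SZOFW* Algorithm}
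Here $\eta=T^{-2/3}$, every batch has size $m_t=1$, and $\rho_t=t^{-2/3}$ for $t\ge1$.

\section{Convergence Analysis}
Assumptions~\ref{as:smooth}--\ref{as:gap} and the choices \eqref{eq:param} hold throughout. The proofs are in Appendix~\ref{app}. Put
\[
(\kappa,\sigma)=\begin{cases}(1,\ \sigma_1+L/2)&\text{for CooGE},\\ (d,\ \sigma_2)&\text{for UniGE},\end{cases}
\qquad K=L(2\sqrt\kappa D+1),\qquad C=\tfrac52LD^2+LD .
\]
As in the original statements, $O(\cdot)$ hides $L,D,\Delta,\sigma_1,\sigma_2$. Two lemmas serve both algorithms. The first is deterministic.

\begin{lemma}\label{lem:descent}
For arbitrary vectors $v_t$, steps 5--7 of Algorithm~\ref{alg} give $\|z_{t+1}-z_t\|\le2\eta D$, and $\Phi_t=\max\{f(x_t),f(z_t)\}$ satisfies
\begin{equation}\label{eq:descent}
\Phi_{t+1}\le\Phi_t-\eta\,\G(z_t)+2\eta D\|v_t-\nabla f(z_t)\|+\tfrac52L\eta^2D^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:error}
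For either estimator, $\|\bar g(x)-\nabla f(x)\|\le L\eta/2$ on $\X$, and $A_t=\E\|v_t-\bar g(z_t)\|^2$ satisfies
\begin{equation}\label{eq:error}
A_t\le(1-\rho_t)^2A_{t-1}+\frac{\big(\rho_t\sigma+(1-\rho_t)K\eta\big)^2}{m_t}.
\end{equation}
\end{lemma}

\subsection{Convergence Properties of Acc-SZOFW Algorithm}
\begin{theorem}\label{th:spider}
The output of Acc-SZOFW satisfies
\[
\E\G(z_\zeta)\le\frac{\Delta+C+2DK\sqrt{(q-1)/b_2}}{\sqrt T}+\frac{2D\sigma}{\sqrt{b_1}},
\]
where the last term is omitted in the finite-sum setting. In particular, for $b_2=q$ the bound is
\begin{itemize}
\item[(a)] $O(T^{-1/2})$ in the finite-sum setting, including Acc-ZO-FW;
\item[(b)] $O(T^{-1/2})$ in the stochastic setting with CooGE and $b_1=T$;
\item[(c)] $O(\sqrt d\,T^{-1/2})$ in the stochastic setting with UniGE and $b_1=\lceil T/d\rceil$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:cost}
The method evaluates the estimator at most $b_1\lceil T/q\rceil+2b_2T$ times. An $\epsilon$-stationary point is reached with $T=\Theta(\epsilon^{-2})$ in (a) and (b), and with $T=\Theta(d\epsilon^{-2})$ in (c). Taking $q=\lceil1/\epsilon\rceil$ gives $O(d\epsilon^{-3})$ queries in (b) and (c). In (a), $q=1$ gives $O(dn\epsilon^{-2})$, and $q=\lceil\sqrt n\,\rceil$ gives $O(dn+d\sqrt n\epsilon^{-2})$.

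The term $dn$ is the first full pass, which the original count leaves out by not rounding $T/q$ up. It is dominated when $n\le\epsilon^{-4}$. For larger $n$, version (b) applied to the finite sum already stays within $O(d\sqrt n\epsilon^{-2})$.
\end{remark}

\subsection{Convergence Properties of Acc-SZOFW* Algorithm}
\begin{theorem}\label{th:storm}
The output of Acc-SZOFW* satisfies
\[
\E\G(z_\zeta)\le\frac{\Delta+4D(\sigma+K)}{T^{1/3}}+\frac{C}{T^{2/3}} .
\]
This is $O(T^{-1/3})$ with CooGE and $O(\sqrt d\,T^{-1/3})$ with UniGE.
\end{theorem}

\begin{remark}
Each iteration evaluates the estimator at most twice. The query complexity is therefore $O(d\epsilon^{-3})$ with CooGE and $O(d^{3/2}\epsilon^{-3})$ with UniGE. This completes Table~\ref{tab:results}. The lower-order logarithmic terms of the original bounds do not arise.
\end{remark}

\begin{remark}
Our output rule is the one in the original theorems. The original pseudocode draws $\zeta$ from $\{1,\dots,T\}$ instead. For that rule, extend the sums in the proofs to $t=T$ with the same $\eta$, and discard $\G(z_0)\ge0$. The bounds grow by a factor of at most $1+1/T$.
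\end{remark}

\section{Conclusions}
Measured by $\max\{f(x_t),f(z_t)\}$, the momentum scheme of \citet{huang} makes the same guaranteed progress per step as an ordinary Frank-Wolfe method, up to constants. Its five convergence theorems then follow from a single variance recursion. The bounds hold uniformly in $\alpha_t$, including the momentum-free choice $\alpha_t=0$, so the rates do not depend on the momentum.

\appendix
\section{Supplementary Materials}\label{app}
We prove the two shared lemmas and then treat each algorithm.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Subtracting the updates in step 6 gives
\[
x_{t+1}-y_{t+1}=(1-\eta)(x_t-z_t)+\theta_t\eta(w_t-x_t).
\]
Since $z_t$ lies on the segment $[x_t,y_t]$, the length of this segment grows by at most $\theta_t\eta D$ at step $t$. It starts at $0$ and $\sum_t\theta_t=1$, so it never exceeds $\eta D$. Also $\|y_{t+1}-z_t\|\le\eta D$. Hence
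\begin{equation}\label{eq:close}
\|x_t-z_t\|\le\eta D,\qquad \|p-z_t\|\le2\eta D\quad\text{for every }p\in[x_{t+1},y_{t+1}].
\end{equation}

Let $\ell(p)=f(z_t)+\langle\nabla f(z_t),p-z_t\rangle$, and put $\delta=\|v_t-\nabla f(z_t)\|$ and $M=\Phi_t+\frac12L\eta^2D^2$. Then
\[
\ell(z_t)\le M,\qquad \ell(x_t)\le M,\qquad \ell(w_t)\le M-\G(z_t)+D\delta .
\]
The first bound is immediate, and the second follows from \eqref{eq:taylor} and \eqref{eq:close}. For the third, let $w$ minimize $\ell$ on $\X$, so that $\ell(w)=f(z_t)-\G(z_t)$. Step 5 gives $\langle v_t,w_t-w\rangle\le0$, and so $\ell(w_t)-\ell(w)\le\langle\nabla f(z_t)-v_t,w_t-w\rangle\le D\delta$.

Every $p\in[x_{t+1},y_{t+1}]$ is a convex combination of $z_t,x_t,w_t$ in which the weight of $w_t$ lies in $[\eta,\gamma_t]\subset[\eta,2\eta]$. As $\ell$ is affine and $\G\ge0$, \eqref{eq:taylor} and \eqref{eq:close} give
\[
f(p)\le\ell(p)+2L\eta^2D^2\le M-\eta\,\G(z_t)+2\eta D\delta+2L\eta^2D^2 .
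\]
Taking $p=x_{t+1}$ and $p=z_{t+1}$ proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $P=I$ for CooGE and $P=d\,uu^\top$ for UniGE. Then
\begin{equation}\label{eq:linear}
\|g_\omega(x)-P\nabla f_\xi(x)\|\le L\eta/2 .
\end{equation}
Indeed, by \eqref{eq:taylor} the error is at most $L\mu/2$ in each coordinate for CooGE, and at most $Ld\beta/2$ in norm for UniGE. The matrix $P$ is independent of $\xi$ and has mean $I$, so taking expectations proves the bound on $\bar g-\nabla f$. Moreover $P^\top P=\kappa P$, so $\E\|Pa\|^2=\kappa\|a\|^2$ for every fixed vector $a$.

Put $N_\omega=g_\omega-\bar g$ and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. For fixed $x,x'\in\X$ with $\|x-x'\|\le2\eta D$, we have
\begin{equation}\label{eq:noise}
\|N_\omega(x)\|_{L^2}\le\sigma,\qquad
\|N_\omega(x)-N_\omega(x')\|_{L^2}\le\sqrt\kappa L\|x-x'\|+L\eta\le K\eta .
\end{equation}
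Both bounds use \eqref{eq:linear} and the fact that $\|Y-\E Y\|_{L^2}\le\|Y-c\|_{L^2}$ for any constant vector $c$. For the first, apply Assumption~\ref{as:var} with $c=\nabla f(x)$ for CooGE and $c=\nabla f_\beta(x)$ for UniGE. For the second, apply Assumption~\ref{as:smooth} with $c=0$.

By step 4, the error $r_t=v_t-\bar g(z_t)$ obeys
\[
r_t=(1-\rho_t)r_{t-1}+\frac1{m_t}\sum_{\omega\in\B_t}\Big[\rho_tN_\omega(z_t)+(1-\rho_t)\big(N_\omega(z_t)-N_\omega(z_{t-1})\big)\Big].
\]
Condition on the earlier batches. This fixes $r_{t-1}$, $z_{t-1}$ and $z_t$, and $\|z_t-z_{t-1}\|\le2\eta D$ by Lemma~\ref{lem:descent}. Each bracket has mean zero and, by \eqref{eq:noise}, $L^2$ norm at most $\rho_t\sigma+(1-\rho_t)K\eta$. Distinct brackets have expected inner product zero under independent sampling. Without replacement it is nonpositive, because $\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\|a_i\|^2$ whenever $\sum_i a_i=0$. Expanding $\|r_t\|^2$ and taking expectations gives \eqref{eq:error}.
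\end{proof}

Now sum \eqref{eq:descent} over $t<T$, take expectations and divide by $\eta T$. We have $\Phi_0-\Phi_T\le\Delta$, and Lemma~\ref{lem:error} gives $\E\|v_t-\nabla f(z_t)\|\le\sqrt{A_t}+L\eta/2$. Therefore
\begin{equation}\label{eq:master}
\E\G(z_\zeta)\le\frac{\Delta}{\eta T}+C\eta+\frac{2D}{T}\sum_{t=0}^{T-1}\sqrt{A_t}.
\end{equation}

\subsection{Convergence Analysis of the Acc-SZOFW Algorithm}
\begin{proof}[Proof of Theorem~\ref{th:spider}]
At a reset, \eqref{eq:error} gives $A_t\le\sigma^2/b_1$, and $A_t=0$ if the reset is a full pass. By \eqref{eq:error} again, each of the next $q-1$ steps adds at most $K^2\eta^2/b_2$. Thus for every $t$,
\[
\sqrt{A_t}\le K\eta\sqrt{(q-1)/b_2}+\sigma/\sqrt{b_1},
\]
without the last term in the finite-sum setting. Substitute this and $\eta=T^{-1/2}$ into \eqref{eq:master}. Cases (a)--(c) follow because $K=O(\sqrt\kappa)$.
\end{proof}

\subsection{Convergence Analysis of the Acc-SZOFW* Algorithm}
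\begin{proof}[Proof of Theorem~\ref{th:storm}]
For $1\le t\le T$ we have $\eta\le\rho_t$ and $(1-\rho_t)/\rho_t=t^{2/3}-1\le(t-1)^{2/3}\le1/\rho_{t-1}$. Dividing \eqref{eq:error} by $\rho_t$ therefore gives
\[
\frac{A_t}{\rho_t}\le(1-\rho_t)\frac{A_{t-1}}{\rho_{t-1}}+\rho_t(\sigma+K)^2 .
\]
The right side is a convex combination and $A_0/\rho_0\le\sigma^2$, so $A_t\le(\sigma+K)^2\rho_t$ by induction. Finally, for $T\ge3$,
\[
\sum_{t=0}^{T}\sqrt{\rho_t}\le1+\int_0^Ts^{-1/3}\,ds\le2T^{2/3}.
\]
Substitute these bounds and $\eta=T^{-2/3}$ into \eqref{eq:master}.
\end{proof}

\end{document}
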